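# MATRIX CONDITIONS FOR THE CONVERGENCE OF DIAGONALLY SCALED TRAJECTORIES IN CONVEX AND INDEFINITE QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yue, Liao and Qian proved the convergence of two interior point trajectories with power scalings for bound constrained convex quadratic programs with bounded optimal sets. We allow an arbitrary time-dependent nonnegative diagonal scaling and an indefinite Hessian $Q$. Define the defect of $Q$ as the largest number of nonzero entries of $Qz$ when $z$ and $Qz$ have disjoint supports. If the defect is at most one, every bounded trajectory has finite length and converges. When no principal submatrix has nullity above one, this condition is also necessary for convergence under all scalings and linear terms. Defect zero, which holds for all semidefinite and almost all symmetric matrices, is necessary and sufficient for arc length to be bounded by a constant times chord length. For positive definite $Q$ of order $n$ and condition number $\kappa$, the constant is at most $(16\kappa)^{n/2}$, and the exponent is sharp up to a constant factor for large $n$ and $\kappa$.

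**Key words:** *quadratic programming, dynamical system, interior point method, diagonal scaling, finite length*

**Mathematics Subject Classification:** *90C20, 90C26, 90C51, 37N40*

## 1 Introduction

Consider the quadratic program with bound constraints

$$\min\ q(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad l\le x\le u,\tag{P}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric and $-\infty\le l_i<u_i\le+\infty$. Its optimal set is denoted by $X^*$.

Starting from a search direction of Tseng, Bomze and Schachinger [13], Yue, Liao and Qian [15] studied the systems $\dot x_i=-g_i(x_i)(Qx+c)_i$. They took $g_i(r)=r^{2\gamma}$ on the orthant and $g_i(r)=r^{2\gamma}(1-r)^{2\gamma}$ on the unit box, with $\gamma\ge\frac12$. Their main result [15, Theorems 2.15, 2.17, 3.10 and 3.11] says that every interior trajectory converges to an optimal solution if $Q$ is positive semidefinite and $X^*$ is nonempty and bounded. The proof uses first integrals, which are lost if the scaling varies with time.

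Three other approaches bear on this result.

(i) For convex objectives, barrier functions and Bregman distances give convergence for particular scalings [1, 11, 12]. For example, the affine scaling trajectory converges for analytic convex objectives with a bounded optimal set [11].

(ii) Tame geometry handles nonconvex objectives. Chen, Fan and So [4] prove the convergence of bounded mirror flows for definable objectives and kernels with closed domain, which for power scalings means $\gamma<1$. Do, Jentzen and Kuckuck [5] prove non-oscillation for a class of definable metrics.

(iii) Products of projections can be analyzed in an arbitrary order. Kirchheim, Kopecká and Müller [8] bound the diameter of an orbit of projections onto lines in terms of its squared steps. Güntürk and Thao [6] prove that orbits of relaxed projections onto finitely many subspaces of a Euclidean space have finite length. This corresponds to coordinate relaxation for an unconstrained convex quadratic with a minimizer.

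The results in (i) and (ii) cover more objectives than ours, but they prescribe the scaling. Those in (iii) are closest to this paper and depend on convexity. Without convexity, coordinate methods can cycle [10].

We ask for which $Q$ convergence holds whatever the scaling. A *scaled trajectory* is a locally absolutely continuous curve on an interval $[t_0,T)$, $T\le+\infty$, such that almost everywhere

$$\frac{dx(t)}{dt}=-D(t)(Qx+c),\qquad D(t)\ \text{diagonal and nonnegative}.\tag{1.1}$$

No continuity or boundedness is required of $D$. The length of the curve is $L=\int\|\dot x\|_1dt$. The *defect* of $Q$ is

$$\delta(Q)=\max\{|\operatorname{supp}Qz|:\ z_i(Qz)_i=0\text{ for all }i\}.$$

Matrices of defect zero are the column competent matrices of Xu [14]. They include all semidefinite matrices and all matrices whose principal minors are nonzero. We prove the following.

(a) If $\delta(Q)\le1$, every bounded scaled trajectory has finite length (Theorem 3.2). If all principal submatrices have nullity at most one, then $\delta(Q)\le1$ is also necessary for all bounded scaled trajectories to converge for every $c$ (Corollary 4.2).

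(b) An inequality $L\le K\|x(b)-x(a)\|$ holds on all pieces $[a,b]$ of all scaled trajectories, for every $c$, if and only if $\delta(Q)=0$. The same condition characterizes the convergence of bounded trajectories under integrable forcing (Theorem 2.5 and Corollary 4.2).

(c) If $Q$ is positive semidefinite and $X^*\ne\emptyset$, every feasible scaled trajectory has length at most $K\operatorname{dist}(x(t_0),X^*)$, where $K$ depends only on $Q$ (Theorem 2.5).

(d) For positive definite $Q$ with condition number at most $\kappa$, one can take $K=(16\kappa)^{n/2}$ in (b). For even $n$ and $\kappa\ge81$, some such $Q$ needs $K\ge\kappa^{(n-6)/16}$ (Theorems 2.6 and 4.4). In contrast, the unscaled gradient flow has length $O(1+\sqrt{\log\kappa})$ times the initial distance to the minimizer [7].

Theorem 3.3 applies these results to interior point systems. It contains the main result of [15], removes the boundedness of $X^*$, and extends it to indefinite problems.

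Cutting a path into pieces on which one index can be dropped is a device from approach (iii), and Lemma 2.2 is an indefinite analogue of the estimate in [8]. Measuring length by the square root of an energy goes back to Łojasiewicz [9].

Sections 2 and 3 treat defects zero and one. Section 4 gives the counterexamples and lower bounds, and Section 5 concludes.

We write $\|\cdot\|$ for the 2-norm, $e_k$ for a unit vector, $x_J$ and $Q_{JJ}$ for subvectors and submatrices, $J^c$ for a complement, and $Q^+$ for the pseudoinverse. The letters $C$ and $\theta$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $Q$.

## 2 Scaled Trajectories for Matrices of Defect Zero

### 2.1 Arcs and rounds

In this subsection $Q$ is any symmetric matrix. An *arc* is a pair $(x,s)$ of absolutely continuous curves on $[a,b]$ such that, for almost all $t$ and all $i$, either $\dot x_i=0$ or $s_i\dot x_i<0$. Put $w=s-Qx$. A piece of a scaled trajectory is an arc with $s=\nabla q(x)$ and $w\equiv c$.

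The symbol $\Delta$ denotes the increment over the arc. For an index set $J$, let $\rho_J(t)=\|s_J(t)\|_\infty$, with $\rho_\emptyset=0$ and $0/0=0$, and define

$$E_J=\int|s_J^T\dot x_J|\,dt,\qquad F_J=\int\frac{|s_J^T\dot x_J|}{\rho_J}\,dt,$$

$$U_J=\int(\|\dot w\|+\|\dot x_{J^c}\|_1)\,dt,\qquad B_J=U_J+\rho_J(a)+\rho_J(b).$$

We omit the subscript $J$ when it is clear. Note that $F_J\le\int\|\dot x_J\|_1dt$.

Let $\Pi_J$ be the orthogonal projector onto $Z_J=\{z:z_{J^c}=0,\ (Qz)_J=0\}$, and put $\phi_J=\frac12s_J^T(Q_{JJ})^+s_J$. The identity $\dot s_J=Q_{JJ}\dot x_J+Q_{JJ^c}\dot x_{J^c}+\dot w_J$ gives

$$\|\Delta x-\Pi_J\Delta x\|\le CB_J,\tag{2.1}$$

$$|\phi_J|\le C\rho_J^2,\qquad-\Delta\phi_J\ge E_J+\int(\Pi_Js)^T\dot x\,dt-CU_J\max\rho_J.\tag{2.2}$$

An arc is a *round* for $J$, of *size* $\rho=\rho_J(a)>0$, if

$$\|s_J(t)-s_J(a)\|_\infty\le\rho/2\ \text{ on }[a,b]\qquad\text{and}\qquad F_J\le\rho.$$

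It is *complete* if one of these is an equality at $b$. In a round, choose $j\in J$ with $|s_j(a)|=\rho$ and put $J'=J\setminus\{j\}$. Then $|s_j|\ge\rho/2\ge\rho_J/3$ throughout, so

$$\tfrac12\rho F_J\le E_J\le\tfrac32\rho F_J,\quad E_{J'}\le E_J,\quad U_{J'}\le U_J+3F_J,\quad B_{J'}\le U_J+6\rho.\tag{2.3}$$

The bound on $B_{J'}$ also holds for every subarc of the round.

**Lemma 2.1.** *(i) A complete round has $\rho\le C(L+U)$. An arc with $\rho_J>0$ throughout splits into finitely many rounds. All are complete except possibly the last, whose size is at most $2\rho_J(b)$.*

*(ii) For $\varepsilon>0$, any arc contains finitely many nonoverlapping subarcs on which $\rho_J>0$, whose values $B_J$ add up to at most $B_J+\varepsilon$, and outside which $\int\|\dot x_J\|_1dt\le\varepsilon$.*

*Proof.* (i) The bound follows from $\|\Delta s\|\le C(L+U)$ and $F\le L$. Take maximal rounds one after another. Their sizes are bounded below, so there are finitely many.

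(ii) We have $\dot x_J=0$ almost everywhere on $\{\rho_J=0\}$. Keep finitely many components of $\{\rho_J>0\}$, and shorten them slightly at the ends where $\rho_J$ vanishes. □

We call the operation in (ii) *trimming*. The discarded part has length at most $U_J+\varepsilon$ and contributes at most $\varepsilon$ to $F_J$.

### 2.2 Variation of the gradient and direction of the drift

For the rest of Section 2, assume $\delta(Q)=0$. Then $Z_J=\{z\in\ker Q:z_{J^c}=0\}$, so $Z_I\subseteq Z_J$ when $I\subseteq J$.

**Lemma 2.2.** *Every arc satisfies $\|\Delta s\|\le C(\sqrt{E_J}+U_J)$ for every $J$. Consequently every complete round has $\rho\le C(F+U)$.*

*Proof.* We use induction on $|J|$, the empty set being trivial. Let $S>\sqrt E+U$. A round of size $\rho\ge2S$ inside the arc has $F\le2E/\rho\le S<\rho$. By (2.3) and the hypothesis for $J'$, it satisfies $\|\Delta s\|\le C_0S$, where $C_0\ge1$. It is therefore incomplete if $\rho\ge3C_0S$.

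Thus $[t,b]$ is a round whenever $\rho_J(t)\ge3C_0S$. If this happens at $t=a$, we are done. Otherwise, considering the first such $t$, if there is one, gives $\rho_J(b)\le\frac92C_0S$. Then $B\le CS$, and (2.1) gives $\|\Delta s\|\le\|Q\Delta x\|+U\le CS$. Let $S\downarrow\sqrt E+U$.

A complete round has either $F=\rho$ or $\rho/2\le C(\sqrt{\rho F}+U)$, which proves the second assertion. □

The next lemma controls the motion along $\ker Q$. The factor $\tau$ in it will be needed in Section 3.

**Lemma 2.3.** *Let $c\in\mathbb R^n$, and put $p_J=\Pi_Jc/\|\Pi_Jc\|$, with $p_J=0$ if $\Pi_Jc=0$. Suppose an arc satisfies $w(t)\in\tau(t)c+\operatorname{range}Q$, where $\tau\ge0$ is monotone. Then*

$$\theta F_J+p_J^T\Delta x\le CB_J.$$

*Proof.* We use induction on $|J|$, the empty set being trivial. By trimming we may assume $\rho_J>0$. Put $\zeta=p_J^Tx$ and $\phi=\phi_J$. We have $\Pi_Js=\nu p_J$, where $\nu=p_J^Tw$ is monotone, has variation at most $U$, and satisfies $0\le\nu\le C\rho_J$.

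Consider a round. The vector $\Pi_{J'}p_J$ is a multiple of $p_{J'}$ with factor in $[0,1]$. The hypothesis for $J'$, together with (2.1) and (2.3), gives

$$\zeta(t')-\zeta(t)\le C(\rho+U)\qquad\text{for all }t\le t'\text{ in the round}.\tag{2.4}$$

By Lemma 2.2, a complete round therefore has $\Delta\zeta\le C_1(F+U)$. By (2.2), $|\phi|\le(C_2\rho)^2$ on every round. Set $R=16C_1C_2$ and

$$\Psi_\nu(r)=\int_0^r\frac{d\xi}{\max\{\sqrt{|\xi|},R\nu\}},\qquad\Phi(t)=\Psi_{\nu(t)}(\phi(t)).$$

Direct integration gives $|\Psi_\nu(r)|\le2\sqrt{|r|}$ and $|\Psi_\nu(r)-\Psi_{\nu'}(r)|\le R|\nu-\nu'|$. In particular $|\Phi|\le C\rho_J$. We claim that every complete round satisfies

$$\theta F+\Delta\zeta/R\le-\Delta\Phi+CU.\tag{2.5}$$

Let $\bar\nu$ be the maximum of $\nu$ on the round, now written $[a,b]$. According as $\nu$ is nonincreasing or nondecreasing, integration by parts gives

$$\int\nu\dot\zeta\,dt-\bar\nu\Delta\zeta=\int(\zeta(b)-\zeta)\dot\nu\,dt\quad\text{or}\quad-\int(\zeta-\zeta(a))\dot\nu\,dt.$$

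If $U\le\rho$, both expressions are at least $-C\rho U$ by (2.4). In that case (2.2) and (2.3) yield

$$-\Delta\phi\ge\tfrac12\rho F+\bar\nu\Delta\zeta-C_3\rho U.$$

Put $C_4=\max\{1,4C_3\}$. If $F\le C_4U$, then $\rho\le CU$ by Lemma 2.2. Hence $F$, $\Delta\zeta$ and $|\Phi|$ are at most $CU$, and (2.5) holds.

Suppose $F>C_4U$. Then $U\le\rho$, $\Delta\zeta\le2C_1F$ and $-\Delta\phi\ge\frac14\rho F+\bar\nu\Delta\zeta$. We can write $\Delta\Psi_{\bar\nu}(\phi)=\omega\Delta\phi$ with

$$\omega\ge1/\max\{C_2\rho,R\bar\nu\},\qquad\omega\bar\nu\le1/R.$$

Therefore

$$-\Delta\Psi_{\bar\nu}(\phi)-\Delta\zeta/R\ge\tfrac14\omega\rho F-(1/R-\omega\bar\nu)\Delta\zeta.$$

If $C_2\rho\le R\bar\nu$, then $\omega\bar\nu=1/R$, and the right side equals $\rho F/(4R\bar\nu)\ge\theta F$. Otherwise it is at least $F/(4C_2)-2C_1F/R=F/(8C_2)$. Replacing $\Delta\Psi_{\bar\nu}(\phi)$ by $\Delta\Phi$ costs at most $RU$. This proves (2.5).

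Sum (2.5) over the complete rounds of the original arc. In an incomplete last round, $F$, $\Delta\zeta$ and $|\Phi|$ are at most $CB_J$, by Lemma 2.1 and (2.4). Multiplying the sum by $R$ completes the induction. □

### 2.3 Length of trajectory (1.1)

**Lemma 2.4.** *Let $Z$ be a subspace of $\ker Q$, and let $c\perp Z$. Every arc with $w(t)\in c+\operatorname{range}Q$ satisfies*

$$L\le C\Big(\operatorname{dist}(\Delta x,Z)+\int\|\dot w\|\,dt\Big),$$

*where $C$ depends only on $Q$ and $Z$.*

*Proof.* List the index sets as $J_0=\emptyset,J_1,J_2,\dots$ in nondecreasing order of $\nu_J=\|\Pi_Jc\|$, breaking ties by cardinality. Each set then comes after its proper subsets.

Consider a finite family of arcs as in the lemma. Label each by a set $I\in\{J_0,\dots,J_m\}$. We prove by induction on $m$ that

$$\sum L\le C\Sigma,\qquad\text{where }\Sigma=\operatorname{dist}\Big(\sum\Delta x,Z\Big)+\sum B_I.\tag{2.6}$$

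For $m=0$, use $L\le B_\emptyset$. Let $J=J_m$ with $m\ge1$. We first show that the values $F_J$ of the arcs labeled $J$ add up to at most $C\Sigma$. If $\nu_J=0$, this is Lemma 2.3. Otherwise that lemma gives, for an arc with any label $I$,

$$\theta\nu_IF_I\le-c^T\Pi_I\Delta x+C\nu_JB_I.\tag{2.7}$$

The vector $z=\sum\Pi_I\Delta x$ lies in $Z_{J_0}+\dots+Z_{J_m}$, and $\operatorname{dist}(z,Z)\le C\Sigma$ by (2.1). Hence

$$z=z'+\sum_{i\le m}z^i,\qquad z'\in Z,\quad z^i\in Z_{J_i},\quad\sum_i\|z^i\|\le C\Sigma.$$

This constant is independent of $c$, since there are only finitely many collections of the subspaces $Z_I$. It follows that $|c^Tz|\le C\nu_J\Sigma$. Summing (2.7) gives the required bound on $\sum F_J$.

Now trim the arcs labeled $J$ and split the retained parts into rounds. Label each round by its set $J'$, and each discarded piece by $\emptyset$. The sums $\sum L$ and $\sum\Delta x$ do not change. By (2.3) and Lemmas 2.1 and 2.2, the new sum of the $B_I$ is at most $C(\Sigma+\varepsilon)$. The induction hypothesis and $\varepsilon\to0$ prove (2.6).

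Finally, append to the given arc a piece on which $x$ is constant and $s$ returns linearly to $s(a)$. On this piece $w$ has variation at most $\|Q\Delta x\|+\int\|\dot w\|dt$. Repeat the resulting arc $M$ times, translating $x$ by $\Delta x$ each time. Apply (2.6) to this single long arc with the full index set. Since $\|Q\Delta x\|\le C\operatorname{dist}(\Delta x,Z)$, we obtain

$$ML\le CM\Big(\operatorname{dist}(\Delta x,Z)+\int\|\dot w\|\,dt\Big)+C\|s(a)\|.$$

Divide by $M$ and let $M\to\infty$. □

**Theorem 2.5.** *Let $\delta(Q)=0$. There is a constant $K$, depending only on $Q$, for which the following hold.*

*(i) If $D$ is as in (1.1), $f$ is integrable, and $x$ is an absolutely continuous solution of*

$$\dot x=-D(t)(Qx+c)+f(t)\tag{2.8}$$

*on $[a,b]$, then $L\le K\big(\|x(b)-x(a)\|+\int_a^b\|f\|\,dt\big)$.*

*(ii) A scaled trajectory along which $q$ is bounded below has finite length.*

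*(iii) If $Q$ is positive semidefinite and $X^*\ne\emptyset$, every scaled trajectory in the feasible set has length at most $K\operatorname{dist}(x(t_0),X^*)$.*

*Proof.* (i) Apply Lemma 2.4 with $Z=\{0\}$ to the arc $(x-\int_a^tf,\ Qx+c)$.

(ii) For the full index set, $E$ is the decrease of $q$ and $U=0$. By Lemma 2.2, $Qx(t)$ is bounded. Hence $x^TQx=(Qx)^TQ^+Qx$ is bounded, and so is $c^Tx$. Thus $\operatorname{dist}(x(t),Z)$ is bounded for $Z=\ker Q\cap c^\perp$, and Lemma 2.4 applies.

(iii) Let $x^*$ be the point of $X^*$ nearest to $x(t_0)$. Put $s^*=\nabla q(x^*)$, $N=\operatorname{supp}s^*$ and $Z=\{z\in\ker Q:z_N=0\}$. Then $c\perp Z$. For feasible $x$,

$$q(x)-q(x^*)=\sum_{i\in N}|s_i^*|\,|x_i-x_i^*|+\tfrac12(x-x^*)^TQ(x-x^*),$$

so $X^*\subseteq x^*+Z$.

Stop the trajectory at any time and continue it by the projected gradient flow, whose velocity is the projection of $-\nabla q$ onto the tangent cone of the feasible set. For a convex problem with an optimal solution, this flow exists from every feasible point and converges to some $\hat x\in X^*$ [2, 3]. Under bound constraints it has the form (1.1) with $D_{ii}\in\{0,1\}$. By Lemma 2.4, the combined length is at most

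$$C\operatorname{dist}(\hat x-x(t_0),Z)\le C\|x^*-x(t_0)\|.$$

There are finitely many choices of $N$, so $C$ can be chosen to depend only on $Q$. □

### 2.4 An explicit constant

**Theorem 2.6.** *If $Q$ is positive definite with condition number at most $\kappa$, every piece of a scaled trajectory satisfies $L\le(16\kappa)^{n/2}\|\Delta x\|$.*

*Proof.* Rescale $q$ so that the eigenvalues of $Q$ lie in $[1,\kappa]$. Put $s=Qx+c$ and $r_J=(s_J^TQ_{JJ}^{-1}s_J)^{1/2}$. Then $\|s_J\|/\sqrt\kappa\le r_J\le\|s_J\|$. Since $Q^2\preceq\kappa Q$, the function $r_J$ is $\sqrt\kappa$-Lipschitz in $x$. Also $\partial r_J/\partial x_i=s_i/r_J$ for $i\in J$ when $r_J>0$.

Let $\beta=4\sqrt\kappa$ and define

$$V_k=\min_{|J|\ge k}\beta^{2k-|J|}r_J,\qquad V=\sum_{k=1}^nV_k.$$

Each term in the minimum is $\beta^{k+1}/4$-Lipschitz, so $V$ is $\beta^{n+1}/3$-Lipschitz.

Fix a time at which (1.1) holds and all these functions are differentiable along the trajectory. Let $J_k$ be a minimizing set of largest cardinality for $V_k$, and let $J_0=\emptyset$. Then $\dot V_k=\beta^{2k-|J_k|}\dot r_{J_k}$, which is zero if $r_{J_k}=0$.

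For $k\ge1$ and $i\notin J_k$ we have $r_{J_k\cup\{i\}}>\beta r_{J_k}$, which implies $|s_i|>\|s_{J_k}\|$. Thus $J_k$ consists of the $|J_k|$ indices with the smallest $|s_i|$. Moreover $J_{k+1}=J_k$ if $|J_k|>k$. It follows that $J_1\subseteq\dots\subseteq J_n$.

Fix $i$ with $s_i\ne0$. Let $k$ be the first index with $i\in J_k$, and put $m=|J_k|$. Then $|J_{k-1}|=k-1$ and $J_m=J_k$, so

$$\beta^{-m}r_{J_m}\le\beta^{-k}r_{J_{k-1}\cup\{i\}}\le\tfrac32\beta^{-k}|s_i|.$$

The contribution of $\dot x_i$ to $\dot V_m$ is therefore at most $-\frac23\beta^k|\dot x_i|$. Its contributions to the other $\dot V_j$ with $j\ge k$ are nonpositive. Those with $j<k$ total at most $\frac14\sum_{j<k}\beta^{j+1}|\dot x_i|\le\frac13\beta^k|\dot x_i|$. Hence $\dot V\le-\frac\beta3\|\dot x\|_1$, and integration gives $L\le\beta^n\|\Delta x\|$. □

## 3 Scaled Trajectories for Matrices of Defect at Most One

Assume now that $\delta(Q)\le1$. The gradient can then change substantially while $q$ hardly decreases, so Lemma 2.2 is not available for $Q$. We add a discontinuous function that accounts for this motion.

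### 3.1 A length estimate

Let $\Gamma$ be the set of indices $k$ such that $Qz=e_k$ for some $z$ with $z_k=0$. Every vector in $\ker Q$ vanishes on $\Gamma$, because it is orthogonal to the range of $Q$.

The subspace $QZ_J$ lies in a union of coordinate axes. Thus either $QZ_J=\{0\}$, and we call $J$ *regular*, or $QZ_J=\mathbb Re_k$ with $k\in\Gamma\setminus J$, and we call $J$ *singular*.

If $J$ is singular, then $\delta(Q_{JJ})=0$. Otherwise there is a vector $z'$ supported in $J$ with $Qz'=e_m$, $m\in J$ and $z'_m=0$. Take $z\in Z_J$ with $Qz=e_k$. Then $z_m=z^TQz'=z'_k=0$. So $z+z'$ vanishes at $k$ and $m$, while $Q(z+z')=e_k+e_m$. This contradicts $\delta(Q)\le1$.

Let $\chi(r)=1$ for $r\ge0$ and $\chi(r)=-1$ for $r<0$. Along a scaled trajectory, with $s=Qx+c$, define

$$\Lambda_k=\chi(x_k)s_k,\qquad\Lambda=\sum_{k\in\Gamma}\Lambda_k.$$

Suppose $s_k$ has no zero on $[a,b]$. Then $x_k$ moves monotonically against the sign of $s_k$, so for every $t\in[a,b]$,

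$$\Delta\Lambda_k\le\chi(x_k(a))\big(s_k(t)-s_k(a)\big)+\chi(x_k(b))\big(s_k(b)-s_k(t)\big).\tag{3.1}$$

If $s_k$ has a zero, then $|\Lambda_k|$ is at most the oscillation of $s_k$. In both cases,

$$\Delta\Lambda_k\le2\operatorname{osc}s_k\le CL.\tag{3.2}$$

**Lemma 3.1.** *Suppose $c_J=0$. Every piece of a scaled trajectory on which no $s_i$ with $i\notin J$ vanishes satisfies*

$$\theta L+\Delta\Lambda\le C(\sqrt{E_J}+U_J).$$

*Proof.* We use induction on $|J|$. For $J=\emptyset$ we have $L=U$, and (3.2) applies. Put $S=\sqrt E+U$. If $S=0$, the curve is constant, so assume $S>0$. Note that $U\le L$ on every subarc.

*Step 1: summation over rounds.* On a round, the hypothesis for $J'$ and (2.3) give

$$\theta L+\Delta\Lambda\le C(\sqrt E+F+U).$$

If the round is complete, then $\sqrt E\le C\sqrt{\rho F}\le C\sqrt{LF}$. After halving $\theta$, Young's inequality removes the term $\sqrt E$. In an incomplete last round, $\sqrt E\le3\rho_J(b)$. Hence every subarc with $\rho_J>0$ satisfies

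$$\theta L+\Delta\Lambda\le C\big(F+U+\min\{\sqrt E,\rho_J(b)\}\big).\tag{3.3}$$

By trimming and (3.2), every subarc satisfies

$$\theta L+\Delta\Lambda\le C(F+B).\tag{3.4}$$

On a subarc with $\rho_J\ge S$ we have $F\le S$, and (3.3) gives the desired bound. We may thus remove the parts before the first and after the last time at which $\rho_J\le S$. On the remaining arc, still written $[a,b]$, we have $B\le3S$.

*Step 2: regular $J$.* Here $\Pi_Js=0$, because $Z_J\subseteq\ker Q$ and $c_J=0$. On a round, (2.2) gives $-\Delta\phi_J\ge\frac12\rho F-C_5\rho U$. Let $\Psi_0(r)=2\operatorname{sign}(r)\sqrt{|r|}$.

If $F\ge4C_5U$, then $|\phi_J|\le C\rho^2$ gives $-\Delta\Psi_0(\phi_J)\ge\theta F$. Otherwise $F\le C\sqrt{\rho U}$, since $F\le\rho$. In that case also $\Delta\Psi_0(\phi_J)\le C\sqrt{\rho U}$, since $\Psi_0$ is increasing and $\frac12$-Hölder. Every complete round therefore satisfies

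$$\theta F\le-\Delta\Psi_0(\phi_J)+C\sqrt{LU}.$$

Trim the arc and sum, using the Cauchy–Schwarz inequality and Lemma 2.1(i) for the incomplete rounds. This gives $F\le C(B+\sqrt{LU})$. Substituting in (3.4) and absorbing $L$ proves the claim.

*Step 3: singular $J$, with $QZ_J=\mathbb Re_k$.* The pair $(x_J,s_J)$ is an arc for the matrix $Q_{JJ}$, which has defect zero. Lemma 2.2 gives $\rho_J\le CS$ throughout, so $B_J\le CS$ on every subarc. By (2.1), every $s_m$ with $m\ne k$ has oscillation at most $CS$. Thus $\Delta\Lambda_m\le CS$ for these $m$.

For $z\in Z_J$ we have $z^Ts=(Qz)_kx_k$. Hence

$$s_J-Q_{JJ}x_J\in x_kQ_{Jk}+\operatorname{range}Q_{JJ}.$$

Since $k\notin J$, the coordinate $x_k$ is monotone. Split the arc at a time $t$ such that $\sigma x_k\ge0$ on each part, with $\sigma=\chi(x_k(a))$ on the first and $\sigma=\chi(x_k(b))$ on the second.

On each part, apply Lemma 2.3 to $Q_{JJ}$, with $\tau=\sigma x_k$ and with $\sigma Q_{Jk}$ in place of $c$. The unit vector in that lemma is $p=\sigma\Pi_JQe_k/\mu$, where $\mu=\|\Pi_JQe_k\|>0$. By (2.1), $|\mu p^T\Delta x-\sigma\Delta s_k|\le CS$. So each part satisfies $\theta F+\sigma\Delta s_k\le CS$.

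Adding the two parts and using (3.1) gives $\theta F+\Delta\Lambda\le CS$. With (3.4), this yields $\theta L+(1+C')\Delta\Lambda\le CS$ for some $C'>0$ depending only on $Q$. Divide by $1+C'$. □

### 3.2 Strong convergence of trajectory (1.1)

**Theorem 3.2.** *If $\delta(Q)\le1$, every bounded scaled trajectory has finite length, and therefore converges.*

*Proof.* Call $J$ *consistent* if $(Q\bar x+c)_J=0$ for some $\bar x$. This holds exactly when $c$ is orthogonal to every vector of $\ker Q$ supported in $J$. Such vectors vanish on $\Gamma$, so $J\cup\Gamma$ is consistent whenever $J$ is. Choose $\varepsilon_0>0$ such that $\|(Qx+c)_J\|_\infty>\varepsilon_0$ for all $x$ and all inconsistent $J$.

Starting from $t_0$, define the consistent sets

$$J_m=\Gamma\cup\{i:|s_i(t_m)|\le\varepsilon_0\}.$$

Let $t_{m+1}$ be the first later time at which $|s_i|=\varepsilon_0/2$ for some $i\notin J_m$. If there is none, let $t_{m+1}=T$ and stop.

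Let $d_m$ be the decrease of $q$ on $[t_m,t_{m+1})$. Then $\sum d_m<\infty$, $E_{J_m}\le d_m$ and $U_{J_m}\le2d_m/\varepsilon_0$. For each consistent set fix a point $\bar x$, and apply Lemma 3.1 to $x-\bar x$. The trajectory is bounded, so $\Lambda$ is bounded. Hence the lengths of these pieces have a common finite bound. It remains to show that there are finitely many pieces.

Suppose not. Along a subsequence, one fixed $s_i$ with $i\notin\Gamma$ changes by at least $\varepsilon_0/2$ on each piece. Parametrize the pieces on $[0,1]$ with constant speed. A further subsequence converges uniformly to a Lipschitz curve $y$.

On a compact interval where $(Qy+c)_j$ has no zero, the variation of the $j$th coordinate of the $m$th piece is $O(d_m)$. So $\dot y_j=0$ almost everywhere on $\{(Qy+c)_j\ne0\}$. Almost everywhere on the complement, $(Q\dot y)_j=0$. Thus $\dot y_j(Q\dot y)_j=0$ for all $j$, almost everywhere.

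Since $\delta(Q)\le1$, the vector $Q\dot y$ is supported in $\Gamma$. Hence $(Qy+c)_i$ is constant, a contradiction. □

### 3.3 Feasibility and optimality of interior point trajectories

Consider the system

$$\frac{dx_i(t)}{dt}=-\lambda_i(t)g_i(x_i)(Qx+c)_i,\qquad l<x(t_0)<u.\tag{3.5}$$

Each $g_i$ is locally Lipschitz on $\mathbb R$, positive on $(l_i,u_i)$, and zero at the finite end points. Each $\lambda_i\ge0$ is measurable and locally bounded, with $\int_{t_0}^\infty\lambda_i\,dt=\infty$. This covers both systems of [15], and also the system for general bounds proposed without proof in [15, (3.8)].

**Theorem 3.3.** *Assume one of the following:*

*(i) $\delta(Q)\le1$ and the solution of (3.5) is bounded, as it is when $l$ and $u$ are finite;*

*(ii) $\delta(Q)=0$ and $q$ is bounded below on the feasible set.*

*Then the solution exists for all $t\ge t_0$, stays in the interior, has finite length, and converges to a KKT point $\bar x$ of (P). If $Q$ is positive semidefinite, then $\bar x\in X^*$ and*

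$$\|x(t)-\bar x\|\le\int_t^\infty\|\dot x\|_1\le K\operatorname{dist}(x(t),X^*)\qquad(t\ge t_0),$$

*where $K$ depends only on $Q$.*

*Proof.* The hyperplanes $x_i=l_i$ and $x_i=u_i$ are invariant, so by uniqueness the maximal solution stays in the interior. It has finite length by Theorem 3.2 or Theorem 2.5(ii). It is therefore global and has a limit $\bar x$.

Suppose $(Q\bar x+c)_i>0$ and $\bar x_i>l_i$. Then $x_i$ is eventually nonincreasing and stays in a compact subinterval of $(l_i,u_i)$. Hence $\dot x_i\le-\varepsilon\lambda_i(t)$ for some $\varepsilon>0$ and all large $t$, which is impossible. In the same way, $(Q\bar x+c)_i<0$ forces $\bar x_i=u_i$. These are the KKT conditions. The last assertion follows from convexity and Theorem 2.5(iii). □

## 4 Counterexamples and Lower Bounds

**Theorem 4.1.** *(i) If $\delta(Q)\ge1$, there is a vector $c$ for which the ratio $L/\|\Delta x\|$ is unbounded over pieces of scaled trajectories. For this $c$, equation (2.8) has a bounded nonconvergent solution for some $D$ and some integrable $f$.*

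*(ii) Suppose $Z_I=\mathbb Rz$, where $I=\operatorname{supp}z$, and $Qz$ has at least two nonzero entries. Then, for some $c$, there is a bounded scaled trajectory that does not converge.*

*Proof.* In case (i), choose $z$ of minimal support $I$ subject to $Qz\ne0$ and $z_i(Qz)_i=0$ for all $i$. Then $Z_I=\mathbb Rz$. Indeed, if $z'\in Z_I$ were not a multiple of $z$, then $z'-rz$ would have smaller support for two distinct values of $r$. Both vectors would lie in $\ker Q$, and hence so would $z$.

In both cases we may change the signs of coordinates so that $z_I>0$. The range of $Q_{II}$ is $z_I^\perp$. Thus, whenever $(Qz)_k\ne0$, there is a vector $h$ supported in $I\cup\{k\}$ with $h_k\ne0$ and $(Qh)_I=\mathbf 1$, the vector of ones.

Take $c_I=0$. For each index $k$ used below, take $c_k$ of large modulus and of sign opposite to the motion of $x_k$. The curves lie in a fixed ball, so this ensures the sign condition for those coordinates.

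(i) For small $\varepsilon>0$, let

$$x(t)=\varepsilon th-|t|z,\qquad-1\le t\le1.$$

Then $s_I=\varepsilon t\mathbf 1$, and every $\dot x_i$ with $i\in I$ has the sign of $-t$. So this is a piece of a scaled trajectory. Its length is at least $2\|z\|$, while $\|\Delta x\|=2\varepsilon\|h\|$.

Now traverse these pieces successively for a summable sequence of values of $\varepsilon$. Join them by segments on which $D=0$ and $f=\dot x$. The total length of the segments is finite, and the resulting curve has both $0$ and $-z$ as cluster points.

(ii) Take two such vectors $h^1,h^2$, belonging to different indices $k$. Put $\psi(t)=\varepsilon e^{-t}\sin t$ and

$$x(t)=h^1\int_0^t\max\{\dot\psi,0\}+h^2\int_0^t\min\{\dot\psi,0\}-z\int_0^t\operatorname{sign}\psi.$$

The two coordinates outside $I$ that move are monotone, and $s_I=\psi\mathbf 1$. For small $\varepsilon$, every $\dot x_i$ with $i\in I$ has the sign of $-\psi$. Hence $x$ is a scaled trajectory. The first two integrals converge, while the third oscillates between $0$ and $\pi$. □

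Combining Theorems 2.5, 3.2 and 4.1 gives the following characterizations.

**Corollary 4.2.** *For a symmetric matrix $Q$, the following are equivalent:*

*(i) $\delta(Q)=0$;*

*(ii) for every $c$, there is $K$ such that $L\le K\|\Delta x\|$ on all pieces of scaled trajectories;*

*(iii) for every $c$, every $D$ as in (1.1) and every integrable $f$, all bounded solutions of (2.8) converge.*

*If every principal submatrix of $Q$ has nullity at most one, then all bounded scaled trajectories converge for every $c$ if and only if $\delta(Q)\le1$.*

Divergence at defect two does not require an extreme scaling.

**Example 4.3.** Let $q=x_1x_3+x_2(1-x_3)$ on $[0,1]^3$, so that $\delta(Q)=2$. For $t\ge2$, put

$$x_1=\frac{8-\cos\ln t}{8t},\qquad x_2=\frac{8+\cos\ln t}{8t},\qquad x_3=\frac{2+\sin\ln t}{4}.$$

Then $\dot x_3=x_2-x_1=-s_3$. For $i=1,2$, the quantities $tx_i$, $1-x_i$, $s_i$ and $-t^2\dot x_i$ lie between positive constants. So this nonconvergent curve solves (3.5) with $g_i(r)=r^2(1-r)^2$ and smooth weights $\lambda_i$ lying between positive constants. This is the box system of [15] with $\gamma=1$, up to bounded factors.

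**Theorem 4.4.** *For even $n$ and $\kappa\ge81$, there is a positive definite $Q$ with condition number at most $\kappa$, and a scaled trajectory for $c=0$ that ends at the minimizer $0$, with $L\ge\kappa^{(n-6)/16}\|x(t_0)\|>0$.*

*Proof.* Put $M=\kappa^{1/4}-1\ge\kappa^{1/8}$. Let $W$ consist of $2\times2$ blocks, equal to $\frac M2\begin{pmatrix}1&1\\-1&-1\end{pmatrix}$ on the first block superdiagonal and zero elsewhere. Then $W^2=0$ and $\|W\|\le M$. The matrix $H=I_n+W$ is unit upper triangular, and $H^{-1}=I_n-W$. So $Q=H^TH$ has condition number at most $(1+M)^4=\kappa$.

Write $r=Hx$, and define $G_i=1+\sum_{j<i}|H_{ji}|G_j$. We claim the following. From any point with $r_1=\dots=r_{i-1}=0$, some scaled trajectory of length $G_i|r_i|$ moves only $x_1,\dots,x_i$ and ends with $r_1=\dots=r_i=0$.

We use induction on $i$. At such a point $s_i=r_i$. Move $x_i$ by $d=-r_i/Q_{ii}$, which minimizes $q$ along this coordinate. This multiplies $r_i$ by $1-1/Q_{ii}\in[0,1)$ and sets $r_j=H_{ji}d$ for $j<i$. Apply the claim for $j=1,\dots,i-1$ in turn. The application for $j$ leaves $r_{j+1},\dots,r_n$ unchanged, so the whole cycle has length $G_i|d|$.

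Repeat the cycle indefinitely. The numbers $|d|$ add up to the initial value of $|r_i|$. Parametrizing by length proves the claim.

The recursion gives $G_n\ge M^{n/2-1}$. Start at $x(t_0)=H^{-1}e_n$, whose norm is at most $\kappa^{1/4}$. Then $L/\|x(t_0)\|\ge\kappa^{(n-2)/16-1/4}=\kappa^{(n-6)/16}$. □

## 5 Conclusions

The convergence proved in [15] requires neither power scalings nor a bounded optimal set, and convexity can be replaced by a condition on the defect. Defect at most one gives finite length for all bounded scaled trajectories. Defect zero is exactly the condition for a linear bound of length by displacement, and for convergence under integrable forcing.

The classification of unforced convergence remains incomplete when $\delta(Q)\ge2$ and some principal submatrix has nullity at least two. Both behaviors are possible at defect two: Example 4.3 diverges, whereas $q=x_1x_2+x_3x_4$ splits into two problems of defect one, so its bounded trajectories converge. Also, the lower bound in Theorem 4.4 concerns arbitrary scalings, and the particular systems of [15] may admit smaller constants.
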